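# The Price of Bounded Treewidth for Conjunctive Queries over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case size of acyclic and bounded-treewidth rewritings of Boolean conjunctive queries over unranked ordered trees, with XPath axes and an unbounded label alphabet. Gottlob, Koch, and Schulz rewrite a query with $n$ atoms into a union of acyclic queries of size $2^{O(n^2)}$, and their lower-bound argument gives $2^{\Omega(n)}$. We show that the optimal size is $2^{\Theta(n\log n)}$. If the members of the union may have treewidth $k$, then for every fixed $k\ge2$ the optimal size is $2^{\Theta(n\log\log n)}$. Both lower bounds count the members of the union, however large each may be. They hold for queries that use only the child and descendant axes, even if the rewriting may use all axes.

## 1. Introduction

Over arbitrary relational structures, a conjunctive query is equivalent to a union of queries of treewidth $k$ only if its core has treewidth at most $k$ [DKV02]. Over trees, *every* conjunctive query is equivalent to a union of acyclic ones. The question is then how large this union must be.

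**Acyclic rewritings.** Gottlob, Koch, and Schulz [GKS06] obtain unions of size $2^{O(n^2)}$ for queries with $n$ atoms. They also prove that a chain of diamonds over the descendant axis has no acyclic rewriting of polynomial size, and their argument gives the bound $2^{\Omega(n)}$. Rewritings that enumerate the relative positions of variables also arise for intersections of XPath queries [BFK05, CDIO13].

**Temporal logic.** Wilke [Wil99] and Adler and Immerman [AI03] study the property that some path visits each of $m$ labels. The latter show that it needs CTL formulas of size $m!$. Our first hard query consists of two copies of this property. Their bound does not carry over, because acyclic queries can also navigate upward and sideways.

**Bounded width.** Berkholz and Chen [BC19] study the cost of compiling existential positive queries to bounded-variable fragments over arbitrary structures. There, whenever such a compilation exists, size $2^{O(n)}$ suffices. We show that over trees, with unions of conjunctive queries as the target, it does not.

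**Shortcuts in trees.** Filtser and Le [FL22] and Le, Milenković, Solomon, and Than [LMST25] study how many hops are needed to cross a tree that has been augmented to a graph of small treewidth. Their trade-offs suggested the nested scales in our second hard query. We use none of their theorems.

### Contributions

The bounds of [GKS06] leave two questions.

1. How large is an optimal acyclic rewriting?
2. Queries of bounded treewidth can also be evaluated in polynomial time. Does admitting them make rewritings smaller, and does it achieve size $2^{O(n)}$?

A *$k$-rewriting* of $Q$ is a finite union of conjunctive queries of treewidth at most $k$ that is equivalent to $Q$ on trees. It may use all axes. Let $s_k(n)$ be the maximum, over Boolean conjunctive queries with at most $n$ atoms, of the size of a smallest $k$-rewriting.

**Theorem 1.1.** *Over an unbounded label alphabet,*
$$s_1(n)=2^{\Theta(n\log n)}\qquad\text{and}\qquad s_k(n)=2^{\Theta(n\log\log n)}\quad\text{for every fixed }k\ge2.$$

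| Members of the union | From [GKS06] | This article |
|---|---|---|
| acyclic | $2^{\Omega(n)}$, $2^{O(n^2)}$ | $2^{\Theta(n\log n)}$ |
| treewidth $\le k$, fixed $k\ge2$ | $2^{O(n^2)}$ | $2^{\Theta(n\log\log n)}$ |
| acyclic, for queries over $\mathit{Child}^+,\mathit{Child}^*$ | $2^{\Omega(n)}$, $2^{O(n^2)}$ | $2^{\Theta(n)}$ |

- The lower bounds in Theorem 1.1 apply to the *number* of members of the union.
- They hold for every axis set without *Following* for which [GKS06] shows evaluation to be NP-complete, and hence for its supersets.
- Descendant axes alone cannot give these bounds. A satisfiable query over them is equivalent to a single acyclic query of size $2^{O(n)}$.

Our lower bounds concern unions, and not formulas with nested disjunction or negation. We do not determine the optimal dependence of the exponent on $k$.

Section 2 fixes notation and Section 3 proves the upper bounds. Section 4 introduces the hard queries and a tool for rearranging their models. Sections 5 and 6 prove the two lower bounds.

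## 2. Preliminaries

Trees are finite, ordered, and unranked. Our upper bounds allow several labels per node. Our lower bounds use only trees with at most one label per node. We say that $u$ is *above* $v$, and $v$ is *below* $u$, if $u$ is an ancestor of $v$ or $u=v$. Logarithms are binary.

The axes are $\mathit{Child}$ and $\mathit{Next}$ (next sibling), their transitive closures $\mathit{Child}^+,\mathit{Next}^+$, their reflexive-transitive closures $\mathit{Child}^*,\mathit{Next}^*$, and
$$\mathit{Following}(x,y)\equiv\exists x'\exists y'\ \mathit{Child}^*(x',x)\wedge\mathit{Next}^+(x',y')\wedge\mathit{Child}^*(y',y).$$

Queries are conjunctive, and Boolean unless free variables are shown. A *match* is a satisfying valuation, and $A\subseteq Q$ denotes containment on trees. The size $|Q|$ is the number of atoms, and the size of a union is the sum of the sizes of its members. The treewidth of a query is that of the graph on its variables given by its binary atoms. Acyclic queries have treewidth at most one.

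*Following* can be eliminated from a satisfiable query of treewidth at most $k\ge1$ while keeping that bound. If $\mathit{Following}(x,y)$ is the only atom joining $x$ and $y$, we expand its definition, which subdivides an edge. Otherwise the other atom is a sibling atom from $x$ to $y$, and we replace $\mathit{Following}(x,y)$ by $\mathit{Next}^+(x,y)$.

## 3. Upper Bounds

The first bound is a routine enumeration.

**Proposition 3.1.** *Every query $Q$ of size $n$ is equivalent to a union of $2^{O(n\log n)}$ acyclic queries of size $O(n)$.*

*Proof.* Eliminate *Following*. Given a match with image $I$, form a query whose variables are the nodes of $I$, with the labels that $Q$ requires.

Give each $v\in I$ at most one incoming atom. If $v$ has a left sibling in $I$, the atom comes from the nearest one, and is $\mathit{Next}$ if that is true and $\mathit{Next}^+$ otherwise. If not, it comes from the nearest proper ancestor in $I$, if there is one, and is $\mathit{Child}$ or $\mathit{Child}^+$ in the same way.

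This query is acyclic and true in the tree. It implies all child, descendant, and sibling relations that hold within $I$, so it is contained in $Q$. Up to renaming, only $2^{O(n\log n)}$ queries arise. ∎

The next proof uses the tree of self-avoiding walks (cf. [God81]).

**Proposition 3.2.** *Every satisfiable query $Q$ of size $n$ over $\mathit{Child}^+$ and $\mathit{Child}^*$ is equivalent to one acyclic query of size $2^{O(n)}$.*

*Proof.* We may assume that $Q$ is connected and, after identifying the variables on directed cycles, that it has no directed cycle. Fix a variable $x$. Let $A$ have a copy of $y$ for each simple undirected path from $x$ to $y$, with copies labelled and joined as in $Q$. To each copy of $y$, attach the tree of directed paths ending in $y$. Then $A$ is acyclic, has size $2^{O(n)}$, and contains $Q$.

Let $\theta$ be a match of $A$. For a connected set $C$ of variables and a simple path $\xi$ from $x$ that meets $C$ only at its end, let $A(C,\xi)$ consist of the extensions of $\xi$ within $C$ and their attached directed paths within $C$. We show by induction on $|C|$ that the subquery on $C$ has a match sending each variable to the image of one of its copies in $A(C,\xi)$.

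Since $A(C,\xi)$ is connected, one of its images lies above all the others. Following an attached path, we see that this node is the image of a copy of some $v$ that has no incoming atom in $C$. Send $v$ there. For each component $C'$ of $C-v$, extend $\xi$ within $C$ by a shortest path into $C'$ and apply induction. An atom $R(v,y)$ holds because the chosen copy of $y$ has an $R$-predecessor in $A(C,\xi)$, whose image is below that of $v$. ∎

**Theorem 3.3.** *Every query of size $n$ has a $2$-rewriting of size $2^{O(n\log\log n)}$.*

Let $R$ be $\mathit{Child}$, $\mathit{Next}$, or $\mathit{Next}^{-1}$. A *line query* $W(p)$ uses the axes $R,R^+,R^*$ and arbitrary unary predicates. It has a variable $q$ such that it contains $R^*(p,y)$ and $R^*(y,q)$ for all its variables $y$. A *nested line query* is a line query whose unary predicates are labels or nested line queries.

**Lemma 3.4.** *Let $n\ge4$. A line query of size $m\le n$ is equivalent to a union of $2^{O(m\log\log n)}$ queries of treewidth at most two and size $2^{O(m)}$.*

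**Lemma 3.5.** *A query of size $n$ is equivalent to a union of $2^{O(n\log\log n)}$ queries of size $O(n)$, each a conjunction of sentences $\exists p\,W(p)$ with $W$ a nested line query.*

*Proof of Theorem 3.3.* Apply Lemma 3.5, and rewrite each nested line query from the inside out. At each line, first distribute the unions already obtained for its unary predicates, and then apply Lemma 3.4. Substituting unary queries of treewidth at most two preserves that bound. A line with $m$ atoms multiplies the number of members by $2^{O(m\log\log n)}$ and their maximal size by $2^{O(m)}$. The values of $m$ sum to $O(n)$. ∎

### Proof of Lemma 3.4

Write $R^c$ for a chain of $c$ atoms, with $R^0(x,y)$ standing for $R^*(x,y)\wedge R^*(y,x)$. Write $R^{\ge c}$ for $R^c$ followed by $R^*$. A *segment* is a query $\beta(t,b)$ that implies $R^*(t,b)$ and has treewidth at most two even after the edge $tb$ is added. Segments are closed under composition, under conjunction, and under adding unary atoms on $t$ or $b$.

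**Arrangements.** Take segments $\beta_j,\kappa_j$ and numbers $c_j$ for $1\le j\le r$, and an acyclic relation $\to$ on the indices. Their *arrangement* says of $(p,q)$ that there are nodes $t_j,b_j$ with
$$\kappa_j(p,t_j),\quad\beta_j(t_j,b_j),\quad R^{\ge c_j}(b_j,q),\quad\text{and}\quad R^+(b_i,t_j)\text{ whenever }i\to j.$$
We claim that it is equivalent to the segment $\bigwedge_j\exists b\,(\gamma_j(p,b)\wedge R^{\ge c_j}(b,q))$, where
$$\gamma_j(p,b)=\exists t\Big(\kappa_j(p,t)\wedge\beta_j(t,b)\wedge\bigwedge_{i\to j}\exists b'\big(\gamma_i(p,b')\wedge R^+(b',t)\big)\Big).$$
The arrangement clearly implies this segment. Conversely, let $b_j$ be the first node on the $R$-path from $p$ to $q$ that satisfies $\gamma_j(p,b_j)$, and let $t_j$ be a witness. For $i\to j$, the witness $b'$ lies on the same path, so $b_i$ is no later than $b'$. Hence $R^+(b_i,t_j)$.

Each ingredient with index $i$ is copied once per directed path from $i$, so at most $2^r$ times.

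**Clusters and groups.** Fix a match of $W$, and number the nodes of its $R$-path consecutively. Partition the variables into the components formed by the $R$-atoms. The image of each part is an interval. We repeatedly merge two parts that are joined by an atom and have intersecting images, which preserves this property.

In a first phase, we merge only when both parts have fewer than $g=\lceil\log n\rceil$ variables. The resulting parts are the *clusters*. In a second phase there is no size restriction, and the resulting parts are the *groups*. A cluster is *fixed* if it contains $p$ or has at least $g$ variables, and *floating* otherwise.

Record the following data:

- the atoms used for merging in each phase;
- the signed distance along each atom used in the first phase;
- the length of each group;
- the offset of each fixed cluster within its group.

There are at most $3^m\cdot(4g)^m\cdot2^m\cdot m^{1+m/g}=2^{O(m\log\log n)}$ records.

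**The query of a record.** The record determines all relative positions within a cluster. We represent each cluster by an $R$-chain carrying its unary atoms.

We represent a group of length $\ell$ by $R^\ell(t,b)$ together with an arrangement of its clusters between $t$ and $b$. Lower bounds on the distances from $t$ and to $b$ pin each fixed cluster to its offset. This enforces the atoms between fixed clusters. An atom between a fixed and a floating cluster amounts to a lower bound on the distance of the latter from $t$ or to $b$. Floating clusters joined by an atom have disjoint images, so an arc $\to$ enforces that atom. These arcs are acyclic.

Groups joined by an atom also have disjoint images. We arrange the groups between $p$ and an existentially quantified endpoint, with arcs for these atoms. Here all $c_j$ are $0$, and $\kappa_j$ is $R^0$ for the group of $p$ and $R^*$ otherwise.

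The resulting query depends only on the record, implies $W(p)$, and holds at the image of $p$ under the given match. It has treewidth at most two. It uses two layers of arrangements, so its size is $2^{O(m)}$. ∎

### Proof of Lemma 3.5

Eliminate *Following*, and split each reflexive atom into the cases of equality and strictness. For each sibling atom on $x,y$, add $\mathit{Child}(w,x)\wedge\mathit{Child}(w,y)$ with $w$ new. This gives $2^{O(n)}$ queries of size $O(n)$.

We treat their components separately, so we may assume that $Q$ is connected by its *vertical* atoms, those with axis $\mathit{Child}$ or $\mathit{Child}^+$. Given a match $\theta$, we build a nested line query that implies $Q$ and is satisfied by an extension of $\theta$.

**Spines.** Let $C$ be a vertically connected set of variables. Take the lowest node whose subtree contains the images of more than half of the variables of $C$. The path from the root to this node is the *spine* of $C$. Let $I_C$ be the set of variables of $C$ mapped to the spine.

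The vertical components $C'$ of $C\setminus I_C$ are the *successors* of $C$. Each is mapped into one subtree hanging off the spine, so $|C'|\le|C|/2$. Start with all variables and recurse. There are $O(\log n)$ rounds, and the round in which each variable is removed determines all the sets. This leaves $2^{O(n\log\log n)}$ possibilities.

**Lines.** Introduce variables $p_C,q_C$ for each $C$, and $a_{C'}$ for each successor $C'$. Map $q_C$ to the end of the spine of $C$. Map $p_{C'}$ to the root of the hanging subtree that contains $C'$, and $a_{C'}$ to its parent. For the initial set $C$, map $p_C$ to the root of the tree.

The *line* of $C$ consists of $I_C$, $p_C$, $q_C$, and the variables $a_{C'}$ of its successors. Add $\mathit{Child}^*(p_C,y)$ and $\mathit{Child}^*(y,q_C)$ for all $y$ in this line. Add also the *links* $\mathit{Child}(a_{C'},p_{C'})$.

An original vertical atom between different lines leads from some $x\in I_C$ to some $y$ in a successor $C'$. If it is $\mathit{Child}^+(x,y)$, replace it by $\mathit{Child}^*(x,a_{C'})$. This is sound, because the added atoms put all of $C'$ below $p_{C'}$. If it is $\mathit{Child}(x,y)$, then $\theta(y)=\theta(p_{C'})$ and $y\in I_{C'}$, and we identify $x$ with $a_{C'}$ and $y$ with $p_{C'}$. Now only links and sibling atoms join different lines.

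**Rows.** A *row* is a component formed by the sibling atoms. Call $w$ a parent of $y$ if $\mathit{Child}(w,y)$ is an atom. All parents of $y$ lie in one line: the preceding line if $y$ is some $p_{C'}$, and the line of $y$ otherwise. The ends of a sibling atom share a parent, so all parents of the members of a row lie in one line.

These parents have the same image, and we identify them. The members of the row in that line also have the same image, and we identify them too. Repeat as long as possible. Each row now has one parent $w$ and at most one member in the line of $w$. Its other members are variables $p_{C'}$.

Choose as *pivot* $y$ the member in the line of $w$ if there is one, and the first member in a fixed ordering otherwise. Delete the links to the other members, since they are implied. Record whether each member is mapped to the left of $\theta(y)$, to the right of it, or to $\theta(y)$ itself. This leaves $2^{O(n)}$ possibilities.

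Identify the members of the last kind with $y$. Replace each atom from a left member $x$ to a right member $x'$ by $\mathit{Next}^+(x,y)\wedge\mathit{Next}^+(y,x')$. With a new end variable and the required reflexive atoms, each half of the row is a line query with free variable $y$. Each remaining link is likewise a line query.

Each half-row is attached at its pivot, each link at its upper end, and each line other than the first at its variable $p_{C'}$. These attachments form a tree, so the result is a nested line query of size $O(n)$. ∎

## 4. Thread Queries

Let $S$ be a tree, called the *skeleton*. A *thread* $\tau$ has a *route*, which is a downward path in $S$ from an inner node to a leaf. Several threads may have the same route.

**Definition 4.1.** The *thread query* $Q$ of a skeleton and a set of threads has the following atoms, with all labels distinct.

- For each edge $(u,w)$ of $S$: $P_w(p_w)$ and $\mathit{Child}(y_u,p_w)$, and also $\mathit{Child}^+(p_u,p_w)$ unless $u$ is the root.
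- For each leaf $v$: $Z_v(z_v)$ and $\mathit{Child}^+(p_v,z_v)$.
- For each thread $\tau$ whose route starts with the edge $(u,w)$ and ends in $v$: $X_\tau(x_\tau)$, $\mathit{Child}^+(p_w,x_\tau)$, and $\mathit{Child}^+(x_\tau,z_v)$.

We call the $p_w$ *ports*. With $t$ threads, $|Q|\le3t+5|S|$.

A *placement* puts each thread on an edge of its route and orders the threads on each edge. Its *model* is obtained by labelling each leaf $v$ of $S$ with $Z_v$ and subdividing each edge $(u,w)$. On this edge we put first a node labelled $P_w$, and then a node labelled $X_\tau$ for each thread placed there. Each of these nodes is followed by a *gap* of $d$ unlabelled nodes. The query $Q$ is true in every model.

**Remark 4.2.** Apart from truth in the models, the proofs use only two properties of $Q$. Matches respect the stated ancestor relations, and they map the ports of the children of a node to siblings. We may therefore replace $\mathit{Child}^+$ by $\mathit{Child}^*$. We may also replace the $\mathit{Child}$ atoms by $\mathit{Next}$, $\mathit{Next}^+$, or $\mathit{Next}^*$ atoms between consecutive ports. Thus the lower bounds hold for every axis set that meets both $\{\mathit{Child}^+,\mathit{Child}^*\}$ and $\{\mathit{Child},\mathit{Next},\mathit{Next}^+,\mathit{Next}^*\}$. Among the sets without *Following*, these are exactly the NP-complete cases of [GKS06].

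In the rest of the article, $A$ denotes a satisfiable member of a rewriting of $Q$, with *Following* eliminated. We choose $d$ larger than the number of variables of every member.

We will rearrange matches of $A$ into new trees. In a new tree, each node receives exactly the labels of the variables mapped to it, so only binary atoms need checking. Variables will share a node only if they do so under a match in some model. Hence no node receives two labels.

Call $\mathit{Child}^+$ and $\mathit{Child}^*$ atoms *long*, and the other binary atoms *local*. A set of variables is *closed* if no atom leaves it and no local atom enters it. Closed sets are closed under union and intersection.

A *cut* of a match $\theta$ is a node outside its image. Every gap contains one. The set $D(\theta,c)$ of variables mapped below a cut $c$ is closed.

**Lemma 4.3 (Lifting).** *Let $\theta'$ be a match of $A$ in a model $M$, let $X$ be a thread label, and let $c'$ be a cut in the gap following the node labelled $X$. Let $\overline X$ be the least closed set containing the variables labelled $X$. Put*
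$$G=\overline X\setminus D(\theta',c'),\qquad D^+=\overline X\cup D(\theta',c').$$

*(a) $G$ contains all variables labelled $X$ and no other labelled variable. It is mapped by $\theta'$ into an unbranched path ending in $c'$.*

*(b) Every atom that enters or leaves $G$ is long. Atoms leaving $G$ end in $\overline X$, and atoms entering $G$ start outside $D^+$.*

*(c) Let $\theta$ be a match of $A$ in any tree, with a cut $c$. Remove from $M$ the nodes strictly below $c'$, and insert the rest above $c$, identifying $c'$ with $c$. Move the variables of $D(\theta,c)\setminus D^+$ to their $\theta'$-positions in the inserted part. The result is a match, in which the set of variables below $c$ is $D(\theta,c)\cap D^+$.*

*Proof.* (a) Let $c''$ be a cut of $\theta'$ in the gap preceding the node labelled $X$. The set $D(\theta',c'')$ is closed, so it contains $\overline X$. Thus $G$ is mapped between $c''$ and $c'$.

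(b) This follows because $\overline X$ and $D^+\setminus G=D(\theta',c')$ are closed.

(c) Atoms inside each of the three parts remain true. Atoms entering $D(\theta,c)$ are long and start above the inserted part. Any other atom between parts is long and leads from a moved variable $x$ to some $y\in D^+$. Now $\theta'(y)$ is above or below $c'$, while $\theta'(x)$ is above $\theta'(y)$ and not below $c'$. So $\theta'(x)$ is strictly above $c'$, and the atom remains true. ∎

We call the operation in (c) *lifting at $c$ with $(\theta',X)$*. A *piece* is a tree with some designated unused leaves, called *holes*. We will copy pieces and attach other trees as children of their holes.

## 5. The Acyclic Lower Bound

Let the skeleton be a root with two leaves $1,2$. Give the edge to leaf $i$ the threads $(i,1),\dots,(i,m)$. The thread query $Q_m$ has $6m+8$ atoms.

**Theorem 5.1.** *Every $1$-rewriting of $Q_m$ has at least $m!$ members.*

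*Proof.* For a permutation $\pi$, let $M_\pi$ be the model that orders both edges by $\pi$. It suffices to show that no member $A$ is true in two such models. Suppose that $\theta$ and $\theta'$ are matches in $M_\pi$ and $M_{\pi'}$, where $\pi\ne\pi'$. Choose $a,b$ such that $a$ precedes $b$ in $\pi$ and follows it in $\pi'$.

**Separating the variables.** Start with $\theta$, and choose a cut $c_i$ in the first gap of edge $i$. Lift at $c_i$ with $(\theta,X_{i,a})$ and then with $(\theta',X_{i,b})$. Let $G_{i,a}$ and $G_{i,b}$ be the corresponding sets $G$, and let $D_i$ be the set of variables that remain below $c_i$.

In each of the two models, the closure of the later label lies below the cut following the earlier label. Hence $D_i$ contains $\overline{X_{i,a}}$ and $\overline{X_{i,b}}$, and the sets $G_{i,a},G_{i,b}$ are disjoint. By Lemma 4.3(b), no atom enters either set from $D_i$.

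The variables now fall into classes, each matched in a piece.

- The *top class* consists of the variables outside $D_1\cup D_2$. Its piece is the current tree truncated at the holes $c_1,c_2$.
- Each of $G_{i,a},G_{i,b}$ is a *middle class*. Its piece is a path ending in a hole.
- The rest of $D_i$ is a *bottom class*. Its piece is the subtree at $c_i$.

All atoms between classes are long. They lead from the top class into $D_i$, starting above hole $c_i$, or from a middle class to the bottom class of the same edge.

**Reassembling.** Split the classes into connected *blocks*, and give each block its own copy of its piece. Since $A$ has treewidth at most one, contracting the blocks gives a forest. Root each of its trees and process the blocks with parents first. Add a block $B$ with parent $B'$ as follows.

1. If the atoms lead from $B'$ to $B$, attach the piece of $B$ to the appropriate hole of $B'$.
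2. Otherwise, attach the entire tree built so far to the appropriate hole of $B$. Call this the *entry hole* of $B$.

Join the resulting trees under a new root. In the tree $N$ so obtained, $A$ is true.

Suppose that $Q_m$ has a match in $N$. Its ports are siblings, so they lie in the same copy of the top piece. Choose $i$ such that $c_i$ is not the entry hole of this copy. Everything below that hole was attached by rule 1. Hence a downward path from the port $p_i$ meets at most one middle piece. It cannot contain both $X_{i,a}$ and $X_{i,b}$, although the path from $p_i$ to $z_i$ must. Thus $Q_m$ is false in $N$, contradicting $A\subseteq Q_m$. ∎

With Proposition 3.1, this proves the first part of Theorem 1.1.

## 6. The Lower Bound for Bounded Treewidth

**Theorem 6.1.** *Fix $k\ge1$. For all large $n$ there is a thread query of size at most $n$, every $k$-rewriting of which has at least $2^{(c_k-o(1))\,n\log\log n}$ members, where $c_k=1/(20(k+1)^2)$.*

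We first describe a configuration of placements that a single query of small treewidth cannot cover.

**Definition 6.2.** An *obstacle of height $K$* in a set $\mathcal M$ of placements consists of the following.

1. A complete binary tree $Y$ of height $K$ whose nodes are nodes of $S$. The two $Y$-children of a node $r$ lie below different $S$-children of $r$.
2. For each leaf $\ell$ of $Y$, a leaf $v_\ell$ of $S$ below $\ell$. For each proper $Y$-ancestor $r$ of $\ell$, a *selected* thread $\tau(r,\ell)$ from $r$ to $v_\ell$.
3. A placement $\alpha\in\mathcal M$ that puts each $\tau(r,\ell)$ below $\ell$.
4. For each pair $(r,\ell)$, a placement $\alpha_{r,\ell}\in\mathcal M$ that puts $\tau(r,\ell)$ above the $Y$-child of $r$ leading to $\ell$. It puts all other selected threads on the same edges as $\alpha$.

**Lemma 6.3.** *Let $A\subseteq Q$ be true in the models of all placements in $\mathcal M$. If $\mathcal M$ has an obstacle of height $K$, then $A$ has treewidth at least $K$.*

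Next we define a query for which every large set of placements has an obstacle. Let $K,h\ge2$ and $s\ge1$, and put $L=h^K$. The skeleton is the complete $2K$-ary tree of depth $L$.

For each leaf $v$, each *scale* $j\in\{1,\dots,K\}$, and each multiple $a$ of $h^j$ with $0\le a<L$, take a *bundle* $(v,j,a)$ of $sh^j$ threads. They lead to $v$ from its ancestor at depth $a$. The total number of threads is
$$t=sKL(2K)^L.$$

We consider placements given by maps $\alpha$ from threads to $\{1,\dots,h\}$. A thread $\tau$ of bundle $(v,j,a)$ is put on the edge of its route that ends at depth $a+\alpha(\tau)h^{j-1}$. Threads on the same edge appear in a fixed order.

Call $\alpha$ *balanced* if it takes all values equally often on each bundle. There are at least $(h!)^{t/h}\ge(h/e)^t$ balanced placements.

**Lemma 6.4.** *Let $m=K2^K$, and suppose that $s\ge2m^2h\log(th+1)$. A set $\mathcal M$ of these placements with no obstacle of height $K$ has at most $4^t\,h^{t-t/(4K)}$ balanced elements.*

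*Proof of Theorem 6.1.* Put $K=k+1$. Let $h$ be maximal with $(2K)^{h^K}\le n^{1/4}$, so that $h=\Theta((\log n)^{1/K})$. Let $s=\lfloor n/(4KL(2K)^L)\rfloor$. For large $n$ we have $s\ge\sqrt n$ and $n/5\le t\le n/4$. Hence $|Q|\le n$, and Lemma 6.4 applies.

By Lemma 6.3, the placements whose models satisfy a given member of a $k$-rewriting have no obstacle of height $K$. The members together must cover all balanced placements. Their number is therefore at least
$$\frac{(h/e)^t}{4^t\,h^{t-t/(4K)}}=\left(\frac{h^{1/(4K)}}{4e}\right)^{t}\ge2^{(1/(20K^2)-o(1))\,n\log\log n}.\qquad∎$$

With Theorem 3.3, this proves the second part of Theorem 1.1. It remains to prove the two lemmata.

### Proof of Lemma 6.3

We build a tree $N$ in which $A$ is true. From a match of $Q$ in $N$ we then obtain a bag of size at least $K+1$ in any given tree decomposition of $A$. For an inner node $u$ of $Y$, let $u_1,u_2$ be its $Y$-children.

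**Separating the variables.** Start with a match of $A$ in the model of $\alpha$. For each non-root $u\in Y$, choose a cut $c_u$ in the gap immediately before $u$.

For each pair $(r,\ell)$, let $u$ be the $Y$-child of $r$ leading to $\ell$. Lift at $c_u$, using the label $X_{\tau(r,\ell)}$ and a match in the model of $\alpha_{r,\ell}$. Let $G(r,\ell)$ be the corresponding set $G$.

Call the labels $P_w$, $Z_v$, and those of selected threads *essential*. No lifting moves a variable with an essential label. Indeed, consider an essential label below $c_u$ in the model of $\alpha$. Either it is $X_{\tau(r,\ell)}$, or by Definition 6.2 it lies below $u$ in the model of $\alpha_{r,\ell}$. In both cases its variables belong to $D^+$.

After all liftings, let $W_u$ be the set of variables below $c_u$. For the root of $Y$, let $W_u$ contain all variables. Put $V_u=W_u\setminus(W_{u_1}\cup W_{u_2})$ for inner nodes and $V_\ell=W_\ell$ for leaves.

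The set $V_u$ is matched in a piece $T_u$. This is the subtree at $c_u$ (the whole tree, for the root), truncated at the holes $c_{u_1},c_{u_2}$ if $u$ is an inner node. We call these holes $1$ and $2$. Inside $W_u$, an atom between two of the sets $V_u,W_{u_1},W_{u_2}$ is long, and leads from a variable of $V_u$ above hole $i$ into $W_{u_i}$.

The sets $G(r,\ell)$ have three further properties.

- **(G1)** $G(r,\ell)\subseteq V_\ell$, and atoms leaving $G(r,\ell)$ end in $V_\ell$. This holds because $V_\ell$ is closed and contains the variables labelled $X_{\tau(r,\ell)}$.
- **(G2)** An atom entering $G(r,\ell)$ from $W_r$ starts in $V_r$. This follows from Lemma 4.3(b), since the lifting made $W_u$ a subset of $D^+$.
- **(G3)** These sets are pairwise disjoint. For $r'\ne r$, the label $X_{\tau(r',\ell)}$ lies below the cut $c'$ used for $(r,\ell)$, and hence so does its closure.

By (G1) and (G2), no atom joins two of these sets.

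**Spans and epochs.** Fix a rooted tree decomposition of $A$ with nonempty bags. The *top* of a connected set of bags is its highest bag.

A *$u$-span* is a maximal connected set of bags that meet $W_u$. For an inner node $u$, an *epoch* of $u$ is a maximal connected set of bags each of which meets $V_u$, or meets both $W_{u_1}$ and $W_{u_2}$.

Each variable of $W_u$ belongs to one $u$-span, and each variable of $V_u$ to one epoch. Every epoch of $u$ and every $u_i$-span is contained in a $u$-span. For the root of $Y$ there is just one span.

Suppose that a $u_i$-span meets an epoch $E$ of $u$, but its top is not in $E$. Then it contains the top of $E$ and the parent of that bag. For a given $E$, this can happen for only one index $i$, since otherwise the parent would belong to $E$. Call this $i$ the *entry index* of $E$. If there is no such $i$, choose the entry index arbitrarily.

**Reassembling.** For each $u$-span $\sigma$, we construct a tree $N(\sigma)$ and a match in it of the variables of $W_u$ that belong to $\sigma$. If $u$ is a leaf of $Y$, take a copy of $T_u$.

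Otherwise, start with a single node. Attach to it the trees $N(\sigma')$ of those $u_1$- and $u_2$-spans $\sigma'\subseteq\sigma$ whose tops lie in no epoch of $u$. Then process the epochs $E\subseteq\sigma$ in order of increasing depth of their tops.

1. Take a new copy $T^E$ of $T_u$ for the variables of $V_u$ in $E$. Attach the tree built so far to the hole given by the entry index of $E$.
2. For each $u_i$-span $\sigma'$ whose top is in $E$, attach $N(\sigma')$ to hole $i$ of $T^E$.
3. For each such $\sigma'$, consider every leaf $\ell$ of $Y$ below $u_i$ and every $\ell$-span $\lambda\subseteq\sigma'$ whose top is *not* in $E$. Put a new path on top of the whole current tree. Move the variables of $G(u,\ell)$ that belong to $\lambda$ onto this path, using Lemma 4.3(a).

We check the atoms, using the following observation.

> (∗) Let a $u_i$-span $\sigma'$ meet an epoch $E'$ that does not contain its top. Then $N(\sigma')$, and all paths created for $\sigma'$ in step 3, lie below hole $i$ of $T^{E'}$.

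Indeed, $i$ is the entry index of $E'$. Moreover, the top of $\sigma'$ lies either in no epoch or in an epoch processed before $E'$.

An atom inside $V_u$ lies within one epoch and is satisfied there. An atom inside $W_{u_i}$ whose variables are not moved in step 3 is satisfied by induction. An atom from $V_u$ to an unmoved variable of $W_{u_i}$ is satisfied by step 2 or by (∗).

Now consider the variables moved for $\lambda$ in step 3. Atoms among them hold on the new path. By (G1) and (G2), atoms leaving them end in variables of $\lambda$ that are never moved. Those variables lie below the new path.

By (G2), an atom entering the moved variables from $W_u$ starts in $V_u$, in some epoch $E'$ that meets $\lambda$. The epoch $E$ does not meet $\lambda$. If it did, it would contain the path from the top of $\sigma'$ to a bag of $\lambda$, and hence the top of $\lambda$. So $E'\ne E$, and (∗) shows that the atom holds.

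Let $N$ be the tree constructed for the root of $Y$. Then $A$ is true in $N$, so $Q$ has a match $\mu$ in $N$.

**Finding a large bag.** For an inner node $u$ of $Y$, let $p^u_1,p^u_2$ be the ports of the edges from $u$ toward $u_1,u_2$. In $N$, their labels occur only at the corresponding nodes of copies of $T_u$.

We walk down $Y$ from its root, maintaining a $u$-span $\sigma$ with $\mu(p^u_1)\in N(\sigma)$. The nodes $\mu(p^u_1)$ and $\mu(p^u_2)$ are siblings, so they lie in one copy $T^E$ with $E\subseteq\sigma$. Let $i$ be the index that is *not* the entry index of $E$. The subtree at $\mu(p^u_i)$ consists only of nodes of $T^E$ and of trees $N(\sigma')$ attached to it in step 2.

If $u_i$ is an inner node, this subtree contains $\mu(p^{u_i}_1)$. If $u_i$ is a leaf $\ell$, it contains $\mu(z_{v_\ell})$. The label of that node does not occur in $T^E$, so the node lies in one of the trees $N(\sigma')$. Continue with $u_i$ and $\sigma'$. The walk ends with a leaf $\ell$ and an $\ell$-span $\lambda$ such that $\mu(z_{v_\ell})\in N(\lambda)$.

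Consider any inner node $u$ of the walk, with its epoch $E$ and index $i$. The label $X_{\tau(u,\ell)}$ must occur on the path from $\mu(p^u_i)$ to $\mu(z_{v_\ell})$. In $N$, this label occurs only in copies of $T_\ell$ and on paths created for $u$ in step 3. None of the latter lies below $\mu(p^u_i)$. The only copy of $T_\ell$ that meets the path is $N(\lambda)$.

Thus some variable of $G(u,\ell)$ in $\lambda$ was not moved. By step 3, the top of $\lambda$ belongs to $E$. By the definition of an epoch, this bag meets $W_u\setminus W_{u_i}$.

The top of $\lambda$ therefore meets these $K$ sets, one for each inner node of the walk, and it also meets $V_\ell$. All $K+1$ sets are pairwise disjoint, so the decomposition has width at least $K$. ∎

### Proof of Lemma 6.4

Fix a balanced $\alpha\in\mathcal M$. We show that $\alpha$ has a short description. The first step is a combinatorial analogue of conditioning on a few coordinates to remove correlations (cf. [RT12]).

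**A stable set of threads.** For a set $\Pi$ of threads, put
$$f_\Pi(\tau)=\min\{\beta(\tau):\beta\in\mathcal M,\ \beta\text{ agrees with }\alpha\text{ on }\Pi\}.$$
Then $f_\Pi\le\alpha$, and $f_\Pi$ can only increase when $\Pi$ grows.

Start with $\Pi=\emptyset$. As long as adding some set of at most $m$ threads changes $f_\Pi$ on at least $s/(2m)$ threads, add such a set. The sum of the values of $f_\Pi$ is at most $th$, so at the end $|\Pi|\le2m^2th/s$.

Write $f$ for the final function $f_\Pi$. Given $\mathcal M$, it is determined by the restriction of $\alpha$ to $\Pi$. As $\alpha$ varies, there are thus at most $(th+1)^{2m^2th/s}\le2^t$ possibilities for $f$.

Call a thread $\tau$ *tight* if $f(\tau)=\alpha(\tau)$, and *loose* otherwise. We claim that at least $t/(4K)$ threads are tight. This proves the lemma, because $\alpha$ is determined by $f$, the set of tight threads, and its values on the loose ones. Suppose that the claim fails. We construct an obstacle.

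**Choosing the depths.** For $0\le a<L$ and $0\le j\le K$, put $a_j=h^j\lfloor a/h^j\rfloor$. For $j\ge1$, put $d_j=(a_{j-1}-a_j)/h^{j-1}$. These are the digits of $a$ in base $h$.

The *cell* $(v,a,j)$ consists of the threads of bundle $(v,j,a_j)$ on which $\alpha$ equals $d_j+1$. It has $sh^{j-1}$ threads, and every thread of scale $j$ lies in exactly $h^{j-1}$ cells. Hence choosing $(v,a,j)$ uniformly, and then a uniform thread of that cell, yields a uniform thread.

Call a cell *bad* if at least half of its threads are tight. By Markov's inequality, the fraction of bad triples $(v,a,j)$ is less than $1/(2K)$. So there is an $a$ for which more than half of the leaves $v$ have no bad cell $(v,a,j)$. Fix this $a$, and call these leaves *good*.

A loose thread has $\alpha$-value at least $2$. Thus all $d_j$ are positive, and
$$0=a_K<a_{K-1}<\dots<a_0=a.$$

**Choosing $Y$.** Call a node at depth $a_0$ *rich* if there is a good leaf below it. For $j\ge1$, call a node at depth $a_j$ rich if two of its children each have a rich node of depth $a_{j-1}$ below them.

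Below a node of depth $a_j$ that is not rich, at most a fraction $j/(2K)$ of the leaves are good. This follows by induction: one child contributes at most $1/(2K)$, and the others together at most $(j-1)/(2K)$. Since more than half of all leaves are good, the root is rich.

We obtain a complete binary tree $Y$ whose nodes of height $j$ have depth $a_j$ in $S$, with a good leaf $v_\ell$ below each of its leaves $\ell$.

**Choosing the threads.** For each leaf $\ell$ of $Y$ and its $Y$-ancestor $r$ of height $j\ge1$, choose $\tau(r,\ell)$ uniformly among the loose threads of cell $(v_\ell,a,j)$. Make these $m$ choices independently. They come from different bundles, and each has more than $s/2$ candidates.

Fix all choices but one, and let $\Pi'$ be the set of the $m-1$ fixed threads. By the choice of $\Pi$, the functions $f_{\Pi\cup\Pi'}$ and $f$ differ on fewer than $s/(2m)$ threads. The remaining choice is one of those with probability less than $1/m$. By a union bound, there is a selection in which this happens for none of the $m$ threads.

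For each selected $\tau=\tau(r,\ell)$ of scale $j$, there is then a placement $\alpha_{r,\ell}\in\mathcal M$ that agrees with $\alpha$ on the other selected threads and satisfies
$$\alpha_{r,\ell}(\tau)=f(\tau)\le d_j.$$
It puts $\tau$ on an edge that ends at depth at most $a_j+d_jh^{j-1}=a_{j-1}$. This edge is above the $Y$-child of $r$ leading to $\ell$.

The placement $\alpha$ puts $\tau$ on an edge that ends at depth $a_{j-1}+h^{j-1}>a$, and this edge is below $\ell$. We have found an obstacle of height $K$ in $\mathcal M$, a contradiction. ∎
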